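# Model Reprogramming from Source Accuracy Alone: An Optimal Transfer Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Model Reprogramming (MR) reuses a frozen classifier for a new task by training a layer placed in front of it. In experiments, better source models give better target models. Existing explanations assume either a particular kind of model or an alignment between source and target. We prove a transfer law that needs neither. For Gaussian source inputs and $c$ classes, every measurable classifier with excess source risk $\varepsilon$ can be reprogrammed by one affine layer, for every target task of degree $k$, to target risk $\varepsilon/(c\Delta)$, up to explicit approximation terms. The gap $\Delta$ measures how hard the source task is. For two classes, it is the excess risk of the best classifier built from polynomially many features of degree below $k$. We show that the slope $1/(c\Delta)$ is optimal up to a polynomial change in the number of features, and we compute it exactly for random polynomial teachers. The input layer can be drawn without looking at the model. It can also be learned from a number of target samples that depends on neither the model nor the source dimension.

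## 1. Introduction

Large classifiers are expensive to train and are often available only as frozen functions. Model Reprogramming (MR) (Elsayed et al., 2019; Chen, 2024) gives such a classifier a second use. A trainable layer maps target inputs into its input space, and its output is read as a target label.

Two observations call for an explanation. First, MR works between unrelated tasks, such as speech recognition and time-series classification (Yang et al., 2021). Second, more accurate source models tend to be reprogrammed more successfully (Li et al., 2023; Tsao et al., 2024). Chung et al. (2025) approach the second observation through the Neural Tangent Kernel (NTK), under spectral assumptions whose validity they leave open. Which properties make a model reprogrammable is also listed as open by Ye et al. (2025).

We show that accuracy on a hard source task is enough. Up to approximation terms,

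$$
\text{target risk}\ \le\ \frac1c\cdot\frac{\text{excess source risk of the model}}{\text{gap of the source task}} .
$$

For two classes the law has a simple reading. Suppose a model closes a fraction $\varphi$ of the distance in source risk between the best simple classifier and the Bayes classifier. Then it can be reprogrammed to target accuracy $(1+\varphi)/2$. Its architecture and training are irrelevant, and the target need not resemble the source.

We make three contributions. (1) We prove this law for all measurable source models (Theorem 1), with a finite-sample version (Corollary 1). (2) We prove a matching lower bound for every source task (Theorem 2). (3) For random polynomial teachers, we determine the worst-case relation between source and target risk in closed form (Corollary 3).

## 2. Preliminaries and Related Works

**Model Reprogramming.** A source task is a distribution $\mathfrak D_S$ of $(z,y)\in\mathbb R^{d_S}\times[c]$. A target task is a distribution $\mathfrak D_T$ of $(x,y)\in\mathbb R^{d_T}\times[c]$. A source model is any Borel function $f:\mathbb R^{d_S}\to[c]$. With $\eta_j(z)=\mathbb P(y=j\mid z)$, its excess source risk is

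$$\mathcal E_S(f)=\mathbb E\big[\max_j\eta_j(z)-\eta_{f(z)}(z)\big].$$

MR forms $f_T=b\circ f\circ a$ from an input transformation $a$ and an output mapping $b$. The target risk is $R_T(f_T)=\mathbb P(f_T(x)\ne y)$. We study the fully connected input layer used by Chung et al. (2025), that is, an arbitrary affine map. We write it as

$$a_W(x)=W\tilde x,\qquad \tilde x=(x,1)/\sqrt2,\qquad W\in\mathbb R^{d_S\times n},\qquad n=d_T+1 .$$

Our upper bounds take $b$ to be the identity.

**Theory of Reprogramming.** Yang et al. (2021) bound the target risk by the source risk plus a Wasserstein distance between logit distributions. They do not show that an input layer can make this distance small. Englert and Lazić (2022) reprogram random two-layer networks for Bernoulli and Gaussian data by additive programs. They also show that training on orthogonally separable data can make this fail. Ye, Chen and Liu (2026) bound the estimation error of MR, and they decompose and bound its approximation error in terms of source-conditional quantities. Our question is when source accuracy forces the approximation error to be small.

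**Gaussian Polynomials.** We write $\gamma$ for the standard Gaussian measure in any dimension, $\|\cdot\|$ for the $L^2(\gamma)$ norm, and $|\cdot|$ for Euclidean and Frobenius norms. The Wiener chaos $\mathcal W_j$ is the span of the Hermite polynomials $\mathrm{He}_\beta$ with $|\beta|=j$. Its elements are the multiple integrals $I_j(T)$ of symmetric $j$-tensors, and $\|I_j(T)\|^2=j!\,|T|^2$.

**Definition 1 (Regular Feature).** A *feature of order* $j\ge1$ is an element $P=I_j(T)$ with $\|P\|=1$. It is *$\lambda$-regular* if, for each $0<r<j$, the matrix obtained from $T$ by using $r$ indices for rows and the rest for columns has operator norm at most $\lambda$.

This is the eigenregularity of De and Servedio (2014), who decompose polynomials into regular features. See also Herry et al. (2024) and Jones (2026). Over finite and algebraically closed fields, Kazhdan and Ziegler (2020) show that affine restrictions of high-rank polynomials realize all polynomials in few variables. Our Lemma 2 is a Gaussian analogue that also controls the distribution of each image point. That control lets us treat arbitrary models that are merely accurate. Randomizing a reduction so that its queries look like typical inputs is a classical idea, used for example by Ishai and Kushilevitz (2000).

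## 3. Theoretical Framework

**Assumption 1.**

1. The source input has law $\gamma$.
2. The target input lies on the unit sphere, $d_T\ge2$, and the target label is uniform on $[c]$.

This assumption is in force throughout. Section 4.3 extends the upper bound to Gaussian mixtures. We fix integers $1\le k\le K$, which serve as the degrees of the target task and the source task.

### 3.1 Source Gap & Target Misfit

The margin of source class $j$ is $\mu_j=(\eta_j-\max_{i\ne j}\eta_i)_+$. At most one margin is nonzero at each point, and

$$\sum_j\mathbb E\big[\mu_j(z)\mathbf 1\{f(z)\ne j\}\big]\le\mathcal E_S(f).\tag{1}$$

**Definition 2 (Source Gap).** A rule $s:\mathbb R^{d_S}\to[c]$ is *$M$-simple* if

$$s(z)=\arg\min_j G_j(Q_1(z),\dots,Q_M(z)),$$

where the $Q_i$ are polynomials of degree at most $k-1$ and the $G_j$ are polynomials of degree at most $K$. Ties go to the smallest index. The *source gap* is

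$$\Delta_M=\inf_{s\ M\text{-simple}}\mathbb E\,\mu_{s(z)}(z).$$

Thus $\Delta_M$ is the least excess risk attainable when a simple rule forbids one class at each input. For $c=2$, forbidding one class means predicting the other, so $\Delta_M$ is the least excess risk of an $M$-simple classifier.

**Definition 3 (Approximation Terms).** Let $\Pi_K$ be the orthogonal projection onto polynomials of degree at most $K$. The *source tail* and the *target misfit* are

$$\kappa=\sum_j\mathbb E|\mu_j-\Pi_K\mu_j|,\qquad \tau(\zeta)=\inf_q\ \mathbb P_{\mathfrak D_T}\Big(\max_j\big|q_j(x)-\mathbf 1\{y=j\}\big|>\zeta\Big).$$

The infimum is over polynomials $q_1,\dots,q_c$ of degree at most $k$ whose coefficients have absolute value at most $d_T^K$.

The tail is small for noise-stable source tasks, in any dimension. For example, the sign of a degree-$J$ polynomial differs on $(1-u)$-correlated Gaussian inputs with probability $O(J\sqrt u)$ (Kane, 2011). Taking $u=1/K$ shows that such labels have

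$$\kappa=O(J^{1/2}K^{-1/4}).\tag{2}$$

The misfit is zero for depth-$k$ decision trees on the normalized hypercube. It is also zero for any labeling of the normalized indicator vectors of the $k$-subsets of $[d_T]$.

### 3.2 Target Risk of MR

**Theorem 1 (Transfer Law).** Let $\delta\in(0,1)$ and $\zeta=\delta^2/(C_0c^5\sqrt K)$, where $C_0$ is an absolute constant. There is an integer $C=C(c,K,\delta)$ such that the following holds with $M=d_T^{\,C}$. For every source task and every target task, there is a distribution $\mathfrak P$ of input layers such that every source model $f$ satisfies

$$c\,\Delta_M\Big(\mathbb E_{W\sim\mathfrak P}R_T(f\circ a_W)-\tau(\zeta)\Big)\ \le\ \mathcal E_S(f)+(c+1)\kappa+\delta .\tag{3}$$

Moreover, $\mathfrak P$ has density at most $e^M$ with respect to $\gamma$.

The proof is in Appendix A.5. The distribution $\mathfrak P$ does not depend on $f$, so one random layer serves all accurate models. The density bound gives a learning rule that needs no knowledge of the source task and uses only the labels output by $f$.

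**Corollary 1 (Finite Samples).** Let $\hat R_T$ be the empirical risk on $N_T$ independent target samples. Draw $W$ with density proportional to $\exp(-\sqrt{8MN_T}\,\hat R_T(f\circ a_W))$ with respect to $\gamma$. The expected target risk is at most

$$\mathbb E_{\mathfrak P}R_T(f\circ a_W)+\sqrt{M/(2N_T)}.$$

If the model is itself noise stable, any fixed advantage over simple classifiers suffices.

**Corollary 2 (Noise-Stable Models).** Let $c=2$, and let $\kappa(f)$ be the tail of the task labeled by $f$. Suppose that, on some source task, the risk of $f$ is at least $\beta>0$ below that of every $M$-simple classifier. Then every target task satisfies

$$\inf_WR_T(f\circ a_W)\le\tau(\zeta)+\frac{3\kappa(f)+\delta}{2\beta}.$$

Both corollaries are proved in Appendix A.6. By (2), Corollary 2 covers all kernel classifiers with a polynomial kernel of bounded degree.

**Summary and Remark.** In (3), the source model enters only through its excess risk. The target task enters only through its dimension, degree and misfit. No term compares the two tasks.

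## 4. Relation between Source Task, Input Layer, and Target Risk

A model is constrained by its accuracy only on typical source inputs. We therefore need a random affine map under which each target point of class $j$ looks like a source input of class $j$. We first describe the source task by a few regular features. We then prescribe the values of these features while keeping the input otherwise typical.

### 4.1 Features of the Source Task

The first step is a version of the De–Servedio decomposition, with the bounds that our application needs.

**Lemma 1.** For $c,K,A\ge1$ and $\alpha\in(0,\frac12]$ there is $C$ with the following property. Let $d\ge2$, and let $h:\mathbb R^{d_S}\to\mathbb R^c$ be a polynomial of degree at most $K$ with $\|h\|\le1$. Then there exist

- a number $H\in[d,d^C]$,
- orthonormal $H^{-A}$-regular features $P=(P_1,\dots,P_m)$ of orders $k_i\le K$, with $m\le H$,
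- a polynomial $G:\mathbb R^m\to\mathbb R^c$ of degree at most $K$,

such that $\|h-G(P)\|\le\alpha$ and $\|G\|\le2$.

The proof is in Appendix A.3.

### 4.2 Features under the Input Transformation Layer

For each $W$ there is a symmetric $k_i$-tensor $X_i(W)$ on $\mathbb R^n$ with $\langle X_i(W),e^{\otimes k_i}\rangle=P_i(We)$ for all unit vectors $e$. Let $X=(X_i)_{i\le m}$. For a tuple $\Theta$ of symmetric tensors of the same orders, put $\Theta(e)=(\langle\Theta_i,e^{\otimes k_i}\rangle)_{i\le m}$.

For $\sigma\in(0,1)$ and $\rho=\sqrt{1-\sigma^2}$, let $L_\theta$ be the density of $N(\rho\theta,\sigma^2I)$ with respect to $\gamma$. This is the Mehler kernel, and $L_\theta(u)=L_u(\theta)$. Reweighting a Gaussian $W$ by $L_\Theta(X(W))$ steers the features of $We$ toward $\Theta(e)$, for all $e$ at once. The next lemma shows that the law of a single image $We$ is affected only by the value prescribed at $e$.

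**Lemma 2.** For $K,B\ge1$ there is $A$ with the following property. Let $H\ge d_T$, and let $P$ consist of at most $H$ orthonormal $H^{-A}$-regular features of order at most $K$. Let $\alpha,\sigma\in[H^{-B},\frac12]$, and let $z$ and $W$ be standard Gaussian. For all $|\theta|,|\Theta|\le H^B$ and all unit vectors $e$,

$$|\mathbb EL_\theta(P(z))-1|\le\alpha^2,\tag{4}$$

$$\mathbb E_z\Big|\mathbb E\big[L_\Theta(X(W))\mid We=z\big]-L_{\Theta(e)}(P(z))\Big|\le\alpha^2 .\tag{5}$$

The proof is in Appendix A.4. A feature of order at least $k$ can be made to follow the target label. Features of lower order are held constant across target inputs, so all classes must share their values. The gap bounds from below the source mass for which this sharing is possible.

### 4.3 Optimality of the Transfer Law

**Theorem 2 (Matching Lower Bound).** For $\delta\in(0,1)$ there is $C'=C'(c,K,\delta)$ such that the following holds whenever $M\ge1$ and $d_T\ge C'M$. For every source task and every $\zeta>0$, there is a target task with $\tau(\zeta)=0$ and the following property. For all $t\in[0,1]$ and $\omega>0$, some source model $f$ satisfies

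$$\mathcal E_S(f)\le t\Delta_M+\delta\qquad\text{and}\qquad R_T(b\circ f\circ a)\ge t/c-\delta$$

for every $b:[c]\to[c]$ and every affine $a$ whose linear part has operator norm at least $\omega$. For $t=1$, the restriction on $a$ is unnecessary.

The proof is in Appendix A.7. The restriction only excludes layers that shrink the data almost to a point. Their probability under $\mathfrak P$ tends to zero with $\omega$, so the two theorems apply to the same class of layers. Up to the approximation terms, the worst-case slope lies between $1/(c\Delta_M)$ at $M=\lfloor d_T/C'\rfloor$ and the same expression at $M=d_T^{\,C}$.

**Discussion and Implication of Assumptions.**

*Gaussian mixtures.* Suppose the source input is a countable mixture of Gaussians with arbitrary means and possibly singular covariances. Each component is an affine image of $\gamma$, so Theorem 1 applies to it. Averaging over components gives (3) with $\inf_WR_T(f\circ a_W)$ in place of the expectation, and with $\Delta_M$ and $\kappa$ replaced by their averages.

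*More source classes.* Fix a surjective output mapping $b$ onto $[c]$ and set $\mu_j=(\max_{b(i)=j}\eta_i-\max_{b(i)\ne j}\eta_i)_+$. Then (1) holds with $b\circ f$ on the left, and the proof of Theorem 1 is unchanged.

*Limitations.* For fixed $c$ and $K$, our exponent $C$ is exponential in a power of $1/\delta$. For $k\ge2$, the theorem therefore concerns source dimensions that are a large power of $d_T$. We do not prove that gradient descent finds the layer, or that the rule in Corollary 1 runs in polynomial time.

## 5. Results for Random Teachers

We now compute the gap for a family of binary tasks. Fix $e_1,\dots,e_J\ge0$ with sum one. Let $g_j$ be independent isotropic centered Gaussian elements of $\mathcal W_j$ with $\mathbb E\|g_j\|^2=1$. The source label is the sign of $g=\sum_j\sqrt{e_j}\,g_j$. Put

$$\Delta^*=\frac1\pi\arccos\sqrt{\textstyle\sum_{j<k}e_j}.$$

**Proposition 1.** For fixed $K$, we have $\Delta_M\to\Delta^*$ in probability as $d_S\to\infty$, uniformly over $1\le M\le d_S^{1/(2K)}$.

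The proof is in Appendix A.8. Choosing $K$ large in (2) and applying Theorems 1 and 2 with a smaller $\delta$ gives the exact law.

**Corollary 3.** Suppose $\Delta^*>0$, and let $\delta>0$. There are $K,\zeta,C$ such that, with probability tending to one, the following hold for all $C\le d_T\le d_S^{1/C}$.

1. Every model with source error $\varepsilon$ can be reprogrammed to risk at most $\varepsilon/(2\Delta^*)+\delta$ on every target with $\tau(\zeta)=0$.
2. There is such a target on which, for every $\varepsilon\in[0,\Delta^*]$ and $\omega>0$, some model with source error at most $\varepsilon+\delta$ has risk at least $\varepsilon/(2\Delta^*)-\delta$ for all $a,b$ allowed in Theorem 2.

If the teacher has no component of degree below $k$, then $\Delta^*=\frac12$. The worst-case target error then equals the source error.

**Kernel Spectrum.** The source kernel matrix studied by Chung et al. (2025) depends only on the source inputs. It is the same for the teachers with $e_1=1$ and with $e_2=1$. For $k=2$, Theorem 2 gives a target on which an accurate model of the first teacher stays near chance. Every accurate model of the second teacher can be reprogrammed for that target. The spectrum of this matrix therefore cannot decide reprogrammability by itself.

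**Visual Prompts.** No such law holds for prompts $a(x)=Ux+p$ with $U$ fixed and $d_T=o(d_S)$. By rotation invariance, averaging $g$ over the range of $U$ changes it by at most $Jd_T/d_S$ in expected squared norm. The sign of this average has source error $o(1)$ in probability. Its output is independent of $x$ for every prompt $p$.

## 6. Conclusion

For noise-stable source tasks with Gaussian inputs, source accuracy implies reprogrammability, at a rate set by how far the task is from being solvable with few low-degree features. This holds for every source model and needs no similarity between the tasks. It remains open to find the input layer efficiently and to determine the least source dimension at which the law holds.

## Impact Statement

This work is theoretical. It shows that, in our setting, a classifier cannot be both accurate on a hard task and immune to affine reprogramming. This bears on attempts to prevent unauthorized reuse of deployed models.

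## A. Appendix

### A.1 Notation Table

| Notation | Description |
|---|---|
| $\mu_j,\ \Delta_M,\ \kappa$ | margins, gap and tail of the source task |
| $\tau(\zeta)$ | target misfit at tolerance $\zeta$ |
| $P_i,\ k_i$ | features and their orders |
| $X(W)$ | coefficients of $e\mapsto P(We)$ on the unit sphere |
| $L_\theta$ | density of $N(\rho\theta,\sigma^2I)$ with respect to $\gamma$ |
| $P\diamond F,\ \partial_PF$ | Wick multiplication by $P$ and its adjoint |

### A.2 Facts on Regular Features

We use two standard results (Nourdin and Peccati, 2012, Chapter 2). By hypercontractivity, a polynomial of degree $l$ satisfies $\|F\|_{L^p}\le(p-1)^{l/2}\|F\|$ for $p\ge2$. The product formula is

$$I_j(T)I_l(T')=\sum_{r=0}^{\min(j,l)}r!\binom jr\binom lr I_{j+l-2r}(T\otimes_rT'),$$

where $\otimes_r$ contracts $r$ pairs of indices and $I$ symmetrizes its argument.

For $P=I_j(T)$ and $F=I_l(T')$, write $P\diamond F$ for the term $r=0$. Write $\partial_PF$ for the term $r=j$, which is zero if $l<j$. Extend both linearly in $F$. The product $\diamond$ is commutative and associative, and $\partial_P$ is the adjoint of $F\mapsto P\diamond F$. Hence $\partial_{P\diamond Q}=\partial_P\partial_Q=\partial_Q\partial_P$.

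Regularity enters through one observation.

> $(*)$ Contracting some, but not all, indices of the tensor of a $\lambda$-regular feature against a tensor $T'$ gives a tensor of norm at most $\lambda|T'|$.

In A.2–A.4, $C_K$ and the constants in $O(\cdot)$ depend only on $K$. Features have order at most $K$. The polynomial $F$ has degree at most $2K^2$ and takes values in a Euclidean space of any finite dimension. Operators act coordinatewise.

**(F1)** If the $P_i\in\mathcal W_j$ are orthonormal, then $\sum_i\|\partial_{P_i}F\|^2\le C_K\|F\|^2$. This is Bessel's inequality in the $j$ contracted indices. By duality, $\|\sum_iP_i\diamond F_i\|^2\le C_K\sum_i\|F_i\|^2$.

**(F2)** If $P$ is $\lambda$-regular, then $PF=P\diamond F+\partial_PF+O(\lambda\|F\|)$ in $L^2$. This follows from the product formula and $(*)$.

**(F3)** Let $P$ be a $\lambda$-regular feature of order $j$, and let $Q$ be a feature of order $i$. If $i\le j$, or if $Q$ is $\lambda$-regular, then

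$$\partial_Q(P\diamond F)=P\diamond\partial_QF+\langle P,Q\rangle F+O(\lambda\|F\|).$$

To see this, take $F\in\mathcal W_l$. The left side is a sum over $r$, with coefficients $i!\binom jr\binom l{i-r}$, of terms in which $r$ indices of $Q$ are contracted with $P$ and the rest with $F$. The term $r=0$ is $P\diamond\partial_QF$, and the term $r=i=j$ is $\langle P,Q\rangle F$. For $0<r<j$, apply $(*)$ to $P$. For $r=j<i$, apply $(*)$ to $Q$.

**(F4)** Let $P_1,\dots,P_m$ be orthonormal and $\lambda$-regular. By (F2) and (F3), Wick monomials satisfy the Hermite recursion approximately:

$$P_i\,P^{\diamond\beta}=P^{\diamond(\beta+1_i)}+\beta_iP^{\diamond(\beta-1_i)}+O(\lambda).$$

Induction and hypercontractivity give $\|\mathrm{He}_\beta(P)-P^{\diamond\beta}\|\le C_K\lambda$ for $|\beta|\le2K$. Nonconstant Wick monomials have mean zero, and there are at most $(m+1)^{2K}$ such $\beta$. So every polynomial $\Phi$ on $\mathbb R^m$ of degree at most $2K$ satisfies

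$$|\mathbb E\Phi(P)-\mathbb E_\gamma\Phi|\le C_K\lambda(m+1)^K\|\Phi\|.\tag{6}$$

### A.3 Lemma 1 and Its Proof

Call $F$ *$(j,\lambda)$-flat* if $\|\partial_QF\|\le\lambda$ for every feature $Q$ of order at most $j$. Every $F$ is $(0,0)$-flat. We extract features in increasing order.

**One stage.** Let $F$ be $(j-1,\lambda)$-flat, of degree at most $K$, with $\|F\|\le C_K$. Diagonalize the quadratic form $Q\mapsto\|\partial_QF\|^2$ on $\mathcal W_j$. Let $P_i$ be its orthonormal eigenvectors and $\nu_i$ its eigenvalues. By (F1), $\sum_i\nu_i\le C_K$. For thresholds $0<t'<t<1$, put

$$\mathcal I=\{i:\nu_i>t'\},\qquad\mathcal I_0=\{i:\nu_i>t\},\qquad\epsilon^2=\sum_{i\in\mathcal I\setminus\mathcal I_0}\nu_i .$$

If $Q,Q'$ are features whose orders add up to $j$, then

$$\nu_i|\langle P_i,Q\diamond Q'\rangle|=|\langle\partial_{P_i}F,\partial_{Q'}\partial_QF\rangle|\le C_K\lambda .$$

Since the tensor of $P_i$ is symmetric, this shows that $P_i$ is $(C_K\lambda/t')$-regular for $i\in\mathcal I$.

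For $\mathbf i\in\mathcal I^l$, let $P_{\mathbf i}=P_{i_1}\diamond\dots\diamond P_{i_l}$ and $\partial_{\mathbf i}=\partial_{P_{\mathbf i}}$. Define

$$S_lF=\sum_{\mathbf i\in\mathcal I^l}P_{\mathbf i}\diamond\partial_{\mathbf i}F,\qquad V=\sum_{l\ge0}\frac{(-1)^l}{l!}S_l ,$$

where $S_0$ is the identity. On polynomials of degree at most $K$, only terms with $l\le K$ survive. There $V$ does not increase degrees and has norm at most $C_K$, by (F1). Commutativity gives the exact identity

$$\sum_l\frac1{l!}\sum_{\mathbf i\in\mathcal I^l}P_{\mathbf i}\diamond V\partial_{\mathbf i}F=\sum_{l,l'}\frac{(-1)^{l'}}{l!\,l'!}S_{l+l'}F=F .$$

By (F1), the terms on the left that contain an index outside $\mathcal I_0$ have total norm $O(\epsilon)$. Let $F'$ be the vector with components $F'_{\mathbf i}=V\partial_{\mathbf i}F/l!$, for $\mathbf i\in\mathcal I_0^l$ and $0\le l\le K$. Then

$$\Big\|F-\sum_{\mathbf i}P_{\mathbf i}\diamond F'_{\mathbf i}\Big\|\le C_K\epsilon,\qquad\|F'\|\le C_K.\tag{7}$$

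Now let $Q$ be a feature of order at most $j$, and let $Q^\parallel$ be its projection onto the span of $\{P_i\}_{i\in\mathcal I}$. We have $|\mathcal I|\le C_K/t'$. Repeated use of (F3) gives, in operator norm,

$$\partial_QS_l=S_l\partial_Q+lS_{l-1}\partial_{Q^\parallel}+O(\lambda t'^{-K-1}).$$

Summing over $l$ gives $\partial_QV=V\partial_{Q-Q^\parallel}+O(\lambda t'^{-K-1})$. Also $\|\partial_{Q-Q^\parallel}F\|\le\max(\lambda,\sqrt{t'})$. With (F1), we conclude that

$$F'\text{ is }\big(j,\ C_K(\sqrt{t'}+\lambda t'^{-K-1})\big)\text{-flat}.\tag{8}$$

**Choice of thresholds.** Run the stages $j=1,\dots,K$, starting from $h$ and passing $F'$ to the next stage. We choose the thresholds by pigeonholing over scales, as in the strong regularity lemma of Alon et al. (2000).

Fix large integers $N_0$ and $\ell$. Put $\ell_K=0$, $\ell_{j-1}=N_0(\ell_j+\ell)$ and $n_0=0$. At stage $j$, cut $[n_{j-1},n_{j-1}+\ell_{j-1}]$ into $N_0$ equal intervals. Choose one, $[n_j,n_j+\ell_j+\ell]$, such that the thresholds

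$$t_j=d^{-2^{n_j}},\qquad t_j'=d^{-2^{n_j+\ell_j+\ell}}$$

give $\epsilon^2\le C_K/N_0$. By construction,

$$t'_{j-1}\le(t_j')^{2^\ell},\qquad t_K'=t_K^{2^\ell},\qquad d^{-2^{\ell_0}}\le t_K\le t_j\le1/d .$$

Suppose $2^{\ell-1}\ge K+2$. By induction from (8), the output of stage $j$ is $(j,C_K\sqrt{t_j'})$-flat, and its features are $C_Kt'_j$-regular.

Keep the features indexed by $\mathcal I_0$ at each stage. They are orthonormal, and their number is $m\le H:=C_K/t_K$. Their regularity parameters, and the flatness parameter of the final output $F^*$, are at most $\lambda_*=C_Kt_K^{2^{\ell-1}}$. Since $t_K\le\frac12$, taking $\ell$ large makes $\lambda_*$ smaller than any prescribed negative power of $H$.

**Conclusion.** The vector $F^*$ has at most $c(m+1)^{K^2}$ coordinates. Each nonconstant chaos component of each coordinate has norm at most $\lambda_*$, as one sees by taking $Q$ proportional to that component.

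Substitute the expansions (7) into one another, replace $F^*$ by its mean, and replace $P^{\diamond\beta}$ by $\mathrm{He}_\beta(P)$ using (F4). Only $|\beta|\le K$ occurs, because $\partial_{\mathbf i}$ lowers degrees and $V$ does not raise them. The resulting polynomial $G$ satisfies

$$\|h-G(P)\|\le C_KN_0^{-1/2}+C_K\,c\,(m+1)^{K^2}\lambda_*\le\alpha$$

for large $N_0$ and $\ell$. In particular $\|G(P)\|\le\frac32$. Apply (6) to $\Phi=|G|^2$, which has $\|\Phi\|\le C_K\|G\|^2$. For large $\ell$ this gives $\|G\|\le2$. ∎

### A.4 Lemma 2 and Its Proof

**Coordinates.** Write $P_i=I_{k_i}(T_i)$, and regard $W$ as a Gaussian vector in $\mathbb R^{d_S}\otimes\mathbb R^n$. Define $X_i$ by $\langle X_i(W),S\rangle=I_{k_i}(T_i\otimes S)$ for symmetric $S$, pairing the $r$-th index of $T_i$ with the $r$-th index of $S$. For $S=e^{\otimes k_i}$ with $|e|=1$, this equals $P_i(We)$.

Operator norms multiply under Kronecker products. So, in any orthonormal bases of the spaces of symmetric tensors, the coordinates of $X$ are orthonormal $\lambda$-regular features, where $\lambda=H^{-A}$. There are $N\le Hn^K$ of them.

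Rotate $\mathbb R^n$ so that $e$ is the first basis vector, and write $W=(z,W')$. Use the bases of normalized symmetrized monomials. The coordinates of $X$ are then $P(z)$ and a remaining vector $Y=(Y_a)$. For fixed $z$, each $Y_a$ lies in a chaos of $W'$ of some order $k_a'\ge1$ that does not depend on $z$. The kernel factorizes as

$$L_\Theta(X)=L_{\Theta(e)}(P(z))\,L_{\Theta'}(Y),$$

where $\Theta'$ consists of the remaining coordinates of $\Theta$.

**Bounds on the kernel.** Put $\Lambda=\sigma^{-2}(2N\log(1/\sigma)+H^{2B}+N+1)$. Consider $L=L_\theta$ in dimension $N'\le N$, with $|\theta|\le H^B$. Then $L=e^{b_0-b}$, where

$$b_0=N'\log(1/\sigma)+|\theta|^2/2,\qquad b(u)=|\rho u-\theta|^2/(2\sigma^2).$$

Differentiating gives $|\nabla^2L|\le\sigma^{-2}(2b+\sqrt N)L$. Also $bL=(b_0-\log L)L\le b_0L+1/e$. Hence

$$L\le e^\Lambda,\qquad|\nabla^2L|\le\Lambda(L+1).\tag{9}$$

**The gradient matrix.** Let $\Gamma_{aa'}=\langle\nabla_{W'}Y_a,\nabla_{W'}Y_{a'}\rangle/k_a'$. Gaussian integration by parts in $W'$ gives, for smooth $\Psi$ with derivatives of polynomial growth,

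$$\mathbb E[Y_a\Psi\mid z]=\mathbb E\big[\langle\nabla_{W'}Y_a,\nabla_{W'}\Psi\rangle\mid z\big]/k_a'.\tag{10}$$

In particular $\mathbb E\Gamma=I$.

By the product formula, $\Gamma_{aa'}$ is a bounded combination of integrals of contractions of the two tensors over $r\ge1$ indices. One contracted index is restricted to the coordinates of $W'$. This restriction can be applied to either tensor and does not increase its norm. Each nonconstant term leaves a free index in one of the tensors, so $(*)$ bounds it by $O(\lambda)$.

By hypercontractivity, $D=|\Gamma-I|$ therefore satisfies $\|D\|_{L^p}\le C_KNp^K\lambda$. Take $p=2\Lambda$ and $\epsilon=\alpha^2/(6\Lambda)$. The numbers $N$, $\Lambda$ and $1/\epsilon$ are at most a power of $H$ that depends only on $K$ and $B$. So for large $A$ we have $\|D\|_{L^p}\le\epsilon/e$, and

$$\mathbb E\big[D\mathbf 1\{D>\epsilon\}\big]\le\epsilon^{1-p}\,\mathbb ED^p\le\epsilon e^{-2\Lambda}.\tag{11}$$

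**Interpolation.** We use Gaussian interpolation as in Nourdin and Peccati (2012), conditionally on $z$. Let $\xi$ be an independent standard Gaussian vector, and put

$$\varphi(t)=\mathbb E\big[L_{\Theta'}(\sqrt t\,Y+\sqrt{1-t}\,\xi)\mid z\big],\qquad\chi(z)=\mathbb E\big[D\mathbf 1\{D>\epsilon\}\mid z\big].$$

Then $\varphi(0)=1$. By (10) and integration by parts in $\xi$, we have $\varphi'(t)=\frac12\mathbb E[\langle\nabla^2L_{\Theta'},\Gamma-I\rangle\mid z]$. By (9),

$$|\varphi'(t)|\le\tfrac12\Lambda\epsilon\,(\varphi(t)+1)+\Lambda e^\Lambda\chi(z).$$

Integrate, and use $\Lambda\epsilon\le1$ to absorb $\sup_t|\varphi(t)-1|$ into the left side. This gives

$$|\varphi(1)-1|\le2\Lambda\epsilon+2\Lambda e^\Lambda\chi(z).\tag{12}$$

The same argument, with $P$ in place of $Y$ and no conditioning, gives $|\mathbb EL_\theta(P)-1|\le4\Lambda\epsilon$. This proves (4).

Finally, multiply (12) by $L_{\Theta(e)}(P(z))$ and take expectations. Since $|\Theta(e)|\le|\Theta|$, this factor is at most $e^\Lambda$ and has mean at most $2$. By (11), the result is at most $4\Lambda\epsilon+2\Lambda\epsilon=\alpha^2$. This proves (5). ∎

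### A.5 Theorem 1 and Its Proof

In this proof the constants in $O(\cdot)$ are absolute. For a large absolute constant $C_1$, put

$$\alpha=\delta/(C_1c^2),\qquad\sigma=\alpha/\sqrt K,\qquad\zeta=\alpha\sigma/c .$$

Apply Lemma 1 to $h=(\Pi_K\mu_j)_j$ with $d=d_T$. This is allowed because $\sum_j\mu_j^2\le1$. Put $r_0=2c\sqrt H/\alpha$.

All parameters to which we apply Lemma 2 will be bounded by $H^B$, where $B$ depends only on $c,K,\delta$ and not on $A$. We take $A$ large enough for Lemma 2, and for the use of (6) in Step 1.

**Step 1: noisy features.** Let $U=\rho P(z)+\sigma\xi$, with $\xi$ an independent standard Gaussian vector. Given $z$, the density of $U$ with respect to $\gamma$ is $u\mapsto L_u(P(z))$. By (4), its unconditional density is within $\alpha^2$ of $1$ on $\{|u|\le r_0\}$.

The polynomial $\Phi(u)=\mathbb E_\xi|G(u)-G(\rho u+\sigma\xi)|^2$ has Gaussian mean at most $2(1-\rho^K)\|G\|^2\le8\alpha^2$, and $\|\Phi\|\le C_K$. By (6), $\mathbb E|G(P)-G(U)|^2\le9\alpha^2$. Therefore

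$$\kappa':=\sum_j\mathbb E|\mu_j(z)-G_j(U)|\le\kappa+4c\alpha.\tag{13}$$

Put $g_j=\max(G_j,0)$. Since $\mu_j\ge0$, we also have $\sum_j\mathbb E|\mu_j(z)-g_j(U)|\le\kappa'$.

**Step 2: the gap.** Split $u\in\mathbb R^m$ as $(v,w)$, where $v$ holds the coordinates with $k_i<k$. With Gaussian expectations, define

$$\bar g_j(v)=\mathbb E_wg_j(v,w),\qquad Z=\mathbb E_v\min_j\bar g_j(v),\qquad s(u)=\arg\min_j\mathbb E_wG_j(v,w).$$

Note that $Z\le2$. For each fixed $\xi$, the rule $z\mapsto s(U)$ is $M$-simple once $M\ge m$. Hence

$$\Delta_M\le\mathbb E\mu_{s(U)}(z)\le\mathbb P(|U|>r_0)+\mathbb E\big[G_{s(U)}(U)\mathbf 1\{|U|\le r_0\}\big]+\kappa'.$$

Both the law of $U$ and $\gamma$ give mass at most $m/r_0^2\le\alpha^2$ to $\{|u|>r_0\}$. By the density estimate in Step 1 and $\|G\|\le2$, the middle term is at most $\mathbb E_\gamma G_{s(u)}(u)+4\alpha$. Moreover, $\mathbb E_\gamma G_{s(u)}(u)=\mathbb E_v\min_j\mathbb E_wG_j\le Z$. Thus

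$$\Delta_M\le Z+\kappa'+5\alpha.\tag{14}$$

If $Z=0$, then (13) and (14) give (3) with $\mathfrak P=\gamma$. From now on assume $Z>0$.

**Step 3: one feature vector for each class.** Draw $v$ with density $\min_j\bar g_j(v)/Z$. Given $v$, let $w^j$ have density $g_j(v,\cdot)/\bar g_j(v)$. All densities are with respect to $\gamma$. Then $u^j=(v,w^j)$ has density at most $g_j/Z$.

We couple the $w^j$ as follows. By the Gaussian Poincaré inequality, a $1$-Lipschitz function has variance at most $1$. By Cauchy–Schwarz and Kantorovich duality, the conditional law of $w^j$ is therefore within $\|g_j(v,\cdot)\|/\bar g_j(v)$ of $\gamma$ in Wasserstein-1 distance. Couple each $w^j$ optimally to one common Gaussian vector $w^0$, measurably in $v$. Averaging over $v$ gives $\mathbb E|w^j-w^0|\le2/Z$, so

$$\mathbb E\sum_j|u^j-u^1|\le4c/Z.\tag{15}$$

Also $\mathbb E|u^j|\le2\sqrt m/Z$. Hence $\max_j|u^j|\le r_0$ except with probability $\alpha/Z$.

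**Step 4: the input layer.** Choose $q$ attaining $\tau(\zeta)$ to within $\alpha$, and put

$$\theta(x)=u^1+\sum_jq_j(x)(u^j-u^1).$$

The coordinate $\theta_i$ is constant if $k_i<k$, and has degree at most $k$ otherwise. In both cases its degree is at most $k_i$. Homogenizing with the last coordinate of $\tilde x$ gives a tuple $\Theta$ with $\Theta(\tilde x)=\theta(x)$.

If $\max_j|u^j|\le r_0$, the coefficient bound on $q$ gives $|\Theta|\le H^B$. In this case draw $W$ with density proportional to $L_\Theta(X(W))$. Otherwise draw $W$ from $\gamma$. Let $\mathfrak P$ be the resulting law of $W$.

By Lemma 2, the normalizing constant is within $2\alpha^2$ of $1$. By (9), the density of $\mathfrak P$ is at most $2e^\Lambda$. Since $H$ is at most a fixed power of $d_T$, we can choose $C$ so that $M=d_T^{\,C}$ satisfies $M\ge m$ and $e^M\ge2e^\Lambda$.

**Step 5: the error at one target point.** For $|\theta|,|\theta'|\le H^B$ we have the identity

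$$\sqrt{L_\theta L_{\theta'}}=\exp\!\big(-\rho^2|\theta-\theta'|^2/(8\sigma^2)\big)\,L_{(\theta+\theta')/2}.$$

By (4), it follows that $\mathbb E\big(\sqrt{L_\theta(P)}-\sqrt{L_{\theta'}(P)}\big)^2\le4\alpha^2+|\theta-\theta'|^2/(4\sigma^2)$. By Cauchy–Schwarz,

$$\mathbb E|L_\theta(P)-L_{\theta'}(P)|=O(\alpha+|\theta-\theta'|/\sigma).\tag{16}$$

Fix $(x,y)$ with $\max_j|q_j(x)-\mathbf 1\{y=j\}|\le\zeta$. Then $|\theta(x)-u^y|\le\zeta\sum_j|u^j-u^1|$.

Condition on the $u^j$, and suppose they all have norm at most $r_0$. By (5) and (16), the density of $W\tilde x$ is within $O(\alpha+|\theta(x)-u^y|/\sigma)$ of $L_{u^y}(P)$ in $L^1(\gamma)$. Averaging over the $u^j$ and using (15) gives

$$\mathbb P_{\mathfrak P}\big(f(W\tilde x)\ne y\big)\le\mathbb E_{u^y}\mathbb E_z\big[L_{u^y}(P(z))\mathbf 1\{f(z)\ne y\}\big]+O(\alpha/Z).$$

Since $u^y$ has density at most $g_y/Z$,

$$\mathbb E_{u^y}L_{u^y}(P(z))\le\frac1Z\int g_y(u)L_u(P(z))\,d\gamma(u)=\frac1Z\,\mathbb E[g_y(U)\mid z].$$

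**Step 6: averaging.** The target label is uniform. By Step 5, Step 1 and (1),

$$
\begin{aligned}
\mathbb E_{\mathfrak P}R_T(f\circ a_W)-\tau(\zeta)&\le\frac1{cZ}\sum_j\mathbb E\big[g_j(U)\mathbf 1\{f(z)\ne j\}\big]+O(\alpha/Z)\\
&\le\frac{\mathcal E_S(f)+\kappa'+O(c\alpha)}{cZ}.
\end{aligned}
$$

If the left side is negative, (3) is trivial. Otherwise it lies in $[0,1]$. Then (14) bounds the left side of (3) by

$$\mathcal E_S(f)+(c+1)\kappa'+O(c\alpha)\le\mathcal E_S(f)+(c+1)\kappa+O(c^2\alpha).$$

Taking $C_1$ large completes the proof. ∎

### A.6 Corollaries 1 and 2 and Their Proofs

For Corollary 1 we use the standard PAC-Bayes argument (Catoni, 2007). Let $\beta=\sqrt{8MN_T}$, and let $\hat{\mathfrak P}$ be the law of the learned $W$ given the sample. Hoeffding's lemma and the Donsker–Varadhan formula give

$$\mathbb E\,\mathbb E_{\hat{\mathfrak P}}R_T\le\mathbb E\Big[\mathbb E_{\hat{\mathfrak P}}\hat R_T+\beta^{-1}\mathrm{KL}(\hat{\mathfrak P}\,\|\,\gamma)\Big]+\frac\beta{8N_T}.$$

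The law $\hat{\mathfrak P}$ minimizes the bracket, so we may replace it there by $\mathfrak P$. Now use $\mathrm{KL}(\mathfrak P\|\gamma)\le M$. ∎

For Corollary 2, the hypothesis implies that $f$ disagrees with every $M$-simple classifier with probability at least $\beta$. The task labeled by $f$ therefore has gap at least $\beta$, and $f$ has zero excess risk on it. Apply Theorem 1 to this task. ∎

### A.7 Theorem 2 and Its Proof

We use two counting results.

- Any $N'\ge p$ polynomials of degree at most $K$ in $p$ real variables take at most $(8eKN'/p)^p$ sign patterns in $\{-,0,+\}^{N'}$ (Warren, 1968; Goldberg and Jerrum, 1995).
- For $r\le\frac12$, a class of VC dimension $p\ge1$ has an $r$-net of size $(1/r)^{O(p)}$ in $L^1$ of any probability measure (Haussler, 1995).

Put $\beta=\delta/4$. Fix an $M$-simple rule $s$ with $\mathbb E\mu_{s(z)}(z)\le\Delta_M+\beta$, and fix its outer polynomials $G_j$.

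**The target task.** Take $N=c\lfloor\binom{d_T}k/c\rfloor$ of the points $x_S=\mathbf 1_S/\sqrt k$ with $|S|=k$. Split them into groups of $c$. Label each group by an independent uniform permutation of $[c]$.

For affine $a$, the polynomials $Q_i\circ a$ have degree below $k$. They are described by $p=M\binom{d_T+k-1}{k-1}$ coefficients. So the functions $b\circ s\circ a$ give at most $c^c(8eKc^2N/p)^p$ labelings of the points.

By Hoeffding's inequality, a fixed labeling agrees with the random one on less than a fraction $1/c-\beta$ of the points with probability at most $e^{-2\beta^2N/c}$. The ratio $N/p$ is arbitrarily large when $C'$ is large. We can therefore fix labels $y_S$ that agree with every $b\circ s\circ a$ on at least a fraction $1/c-\beta$ of the points.

The polynomials $q_j(x)=k^{k/2}\sum_{S:\,y_S=j}\prod_{i\in S}x_i$ satisfy $q_j(x_S)=\mathbf 1\{y_S=j\}$. Let $\mathfrak D_T$ be the law of $(Ox_S,y_S)$. Here $S$ is uniform, and $O$ is an independent Haar rotation conditioned on a neighborhood of the identity. For a small enough neighborhood, $\tau(\zeta)=0$.

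Since $a\circ O$ is affine, each set

$$E_{a,b}=\{(x,y):b(s(a(x)))=y\}$$

has probability at least $1/c-\beta$. By the sign-pattern bound, these sets form a VC class. Fix a finite $\beta$-net $\mathcal N$ of this class in $L^1(\mathfrak D_T)$.

**A set that no input layer avoids.** We construct a Borel set $\Omega\subset\mathbb R^{d_S}$ such that

$$\int_\Omega\mu_{s(z)}(z)\,d\gamma\le t\,\mathbb E\mu_{s(z)}(z)+3\beta,\qquad\mathfrak D_T\big(E\cap\{a(x)\in\Omega\}\big)\ge t\,\mathfrak D_T(E)-\beta\tag{17}$$

for all $E\in\mathcal N$ and all allowed $a$. For $t=1$, take $\Omega=\mathbb R^{d_S}$, which works for every $a$.

In general, note that $x$ has a bounded density on the sphere. If the linear part of $a$ has norm $\omega'$, then $a(x)$ falls in a given set of diameter $r$ with probability $O(\sqrt{r/\omega'})$. The constant depends only on $\mathfrak D_T$.

Fix a cube $\mathcal C$ with $\gamma(\mathcal C)\ge1-\beta$. We put its complement in $\Omega$. All affine maps outside some bounded set $\mathcal A$ satisfy $\mathbb P(a(x)\in\mathcal C)\le\beta$, so the second inequality in (17) holds for them.

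Divide $\mathcal C$ into equal cubic cells of diameter $r$, and select each independently with probability $t$. Let $\Omega_0$ be the union of the selected cells and the complement of $\mathcal C$. Let $\Omega$ be the closed $r^2$-neighborhood of $\Omega_0$.

For fixed $a$ and $E$, each cell has mass $O(\sqrt{r/\omega})$ under the law of $a(x)$. By Hoeffding's inequality, the second inequality in (17) fails for $\Omega_0$ with probability at most $\exp(-c_1r^{-1/2})$, where $c_1>0$ does not depend on $a$ or $r$.

The allowed maps in $\mathcal A$ have an $r^2$-net, in the uniform norm on the sphere, of size polynomial in $1/r$. So with probability tending to one as $r\to0$, the inequality holds for $\Omega_0$, every map in the net and every $E\in\mathcal N$. It then holds for $\Omega$ and every allowed map.

Finally, $\gamma(\Omega\setminus\Omega_0)\to0$. The integral of $\mu_{s(z)}(z)$ over the selected cells has mean at most $t\,\mathbb E\mu_{s(z)}(z)$ and variance tending to zero. Hence (17) holds for some choice of $r$ and of the cells.

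**The source model.** Let $f(z)=\arg\max_{j\ne s(z)}\eta_j(z)$ on $\Omega$, and let $f$ be a Bayes classifier elsewhere. Then

$$\mathcal E_S(f)=\int_\Omega\mu_{s(z)}(z)\,d\gamma\le t\Delta_M+\delta .$$

If $b$ is not a bijection, it misses a class, and the target risk is at least $1/c$. If $b$ is a bijection, then $b\circ f\circ a$ errs whenever $(x,y)\in E_{a,b}$ and $a(x)\in\Omega$. By (17) and the choice of $\mathcal N$, this event has probability at least $t(1/c-2\beta)-2\beta\ge t/c-\delta$. ∎

### A.8 Proposition 1 and Its Proof

Write $g=g_<+g_\ge$, splitting at order $k$. Treat classifiers as $\pm1$-valued, and let $s_0=\operatorname{sign}g_<$, with $\operatorname{sign}0=1$. This classifier is $1$-simple.

**The error of $s_0$.** Let $N_j=\dim\mathcal W_j$, and let $h_\beta$ be the normalized Hermite polynomials. The covariance of $g_j$ is

$$V_j(z,z')=N_j^{-1}\sum_{|\beta|=j}h_\beta(z)h_\beta(z').$$

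For independent Gaussian $z,z'$ we have $\mathbb EV_j(z,z')^2=1/N_j$. The variable $V_j(z,z)$ has mean $1$ and variance $O(1/d_S)$, because all but that fraction of pairs of multi-indices have disjoint supports.

Thus the values $g_j(z),g_j(z')$ converge jointly to independent standard normals. By the second moment method, the law of $(g_<(z),g_\ge(z))$ given $g$ converges weakly, in probability, to that of independent centered normals with variances $\sum_{j<k}e_j$ and $\sum_{j\ge k}e_j$. Consequently, for each fixed $r>0$,

$$\gamma(\operatorname{sign}g\ne s_0)=\Delta^*+o_P(1),\qquad\gamma(|g|\le r)\le r+o_P(1).$$

**No simple classifier does better.** For $M\le d_S^{1/(2K)}$, the $M$-simple classifiers are described by at most $M(d_S+1)^{k-1}+2(M+1)^K=o(d_S^k)$ parameters. Their scores have degree at most $K+1$ in these parameters. By the two counting results in A.7, the class has an $r$-net in $L^1(\gamma)$ of size $\exp(o(d_S^k))$.

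Let $\psi(u)=\max(-1,\min(1,u/r))$ and $\Phi_s=\mathbb E_z[\psi(g(z))s(z)]$. As a function of the standard Gaussian coefficients of $g_\ge$, the quantity $\Phi_s$ is $(r\sqrt{N_k})^{-1}$-Lipschitz, and $N_k\ge d_S^k/k!$. Gaussian concentration and a union bound over the net give

$$\sup_s\big|\Phi_s-\mathbb E[\Phi_s\mid g_<]\big|\le2r+o_P(1).$$

The function $\psi$ is odd and nondecreasing, and $g_\ge(z)$ is symmetric. So $s_0(z)\,\mathbb E[\psi(g(z))\mid g_<]\ge0$ for every $z$, and $s_0$ maximizes $\mathbb E[\Phi_s\mid g_<]$.

Replacing $\psi$ by the sign function changes each $\Phi_s$ by at most $\gamma(|g|\le r)$. Hence every $M$-simple classifier has error at least $\Delta^*-O(r)-o_P(1)$. Letting $r\to0$ proves the convergence. It is uniform in $M$ because $\Delta_M$ is monotone in $M$. ∎
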